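# A Dimension-Free Error Bound for the Multivariable Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback particle filter (FPF) replaces importance weights by a control law. It is exact when its gain solves a Poisson equation for the true posterior, but an implementation must estimate the gain from the particles that it steers. This paper shows that the resulting closed loop can approximate the exact nonlinear filter with a number of particles that depends on neither the dimension nor the time horizon. There are three results:

(i) For an inexact gain, the production of relative entropy is governed by the Galerkin residual of Poisson's equation. This leads to an on-line Galerkin algorithm with a Lyapunov function.

(ii) For networks of nonlinear diffusions with weak gradient coupling and linear sensors, the exact gain has a local expansion, uniformly in time and in the observations. The nodes may be multistable or unstable.

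(iii) For these networks, the law of $N$ particles in $\mathbb R^d$ stays within expected relative entropy $Cd\sqrt N$ of $N$ independent posterior samples, with $C$ independent of $d$, $N$ and time.

## I. Introduction

Yang, Laugesen, Mehta and Meyn [1] proposed a controlled particle system for the filtering problem
$$
dX_t=a(X_t)\,dt+dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t, \tag{1}
$$
where $X_t\in\mathbb R^d$ and $B,W$ are independent standard Wiener processes. Let $p_t^*$ be the density of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$. Put $\ell_t=\log p^*_t$ and $\hat h=\int hp_t^*$. The innovation $dI=dZ-\hat h\,dt$ is a Wiener process.

With $\mu(f)=N^{-1}\sum_i f(X^i_t)$, the particles obey
$$
dX^i=a(X^i)\,dt+dB^i+\sum_jK_j(X^i)\Big(dZ_j-\tfrac12\big(h_j(X^i)+\mu(h_j)\big)dt\Big)+\tfrac12\sum_j(K_j\cdot\nabla)K_j(X^i)\,dt. \tag{2}
$$
It is shown in [1] that the mean-field version of (2) is exact when $K_j$ is the gradient solution $K^*_j$ of
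$$
\nabla\cdot(p^*K_j^*)=-(h_j-\hat h_j)\,p^*. \tag{3}
$$
That paper identifies (3) with Poisson's equation for a Smoluchowski diffusion and suggests learning its solution. It also gives a Galerkin algorithm, which chooses $K_j$ in a finite span so that the residual
$$
\mathcal E_j(\psi):=\mu\big(K_j\cdot\nabla\psi-(h_j-\mu(h_j))\,\psi\big) \tag{4}
$$
vanishes for finitely many test functions $\psi$.

Importance sampling typically needs exponentially many particles in $d$ [2]. A main motivation for the FPF is the hope that feedback avoids this. The hope is supported by simulations [3] and by the linear Gaussian theory surveyed in [4]. For nonlinear models, the available results treat parts of the problem:

- solvability of (3) for special models [5];
- the error of a gain approximation at a fixed time [6], [7];
- convergence of a particle system to its own, inexact, mean-field limit, up to a stopping time [8] or over a finite horizon [9].

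The closest dimension-free results concern other algorithms. Rebeschini and van Handel [10] treat a block particle filter for weakly interacting, locally mixing chains. Their bound balances a blocking bias against a variance exponential in the block volume, and on a planar lattice it decays more slowly than every power of $N$. Cheng, Sanz-Alonso and Waniorek [11] obtain time-uniform bounds for a localized ensemble Kalman filter with unstable blocks. Their model is linear Gaussian, and their bound retains a bias proportional to the coupling. We know of no published bound for a nonlinear FPF that is uniform in the dimension.

This paper contributes the following.

- **Consistency in every dimension.** For the networks of Sec. II, the relative entropy per particle and per coordinate is $O(N^{-1/2})$, uniformly in $d$ and $t$. The comparison is with the exact posterior. If $N\gg d^2$, each particle is close in total variation to a sample from the whole $d$-dimensional posterior.
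- **Entropy balance.** The exactness calculation of [1] is extended to finite $N$ and to inexact gains that depend on the particles. The residual (4) is the leading error term.
- **Locality of the gain.** A logarithmic Sobolev inequality for $p^*$ and a local expansion of $K^*$ are derived from assumptions on the model alone.
- **Algorithm.** The gain is a sum of scalar gains and a correction learned from the particles. No weights, resampling or matrix inversions occur.

The proof combines the relative entropy method [12], [13] with score matching [14] and with mirror descent [15], stabilized by a leakage term as in adaptive control [16]. Learning the FPF gain was studied in [17]. Control of relative entropy by a loss evaluated along the particle flow appears, without observations, in [18].

Sec. II states the model, the algorithm and the main theorem. Sec. III states the three results on which the theorem rests, and Sec. IV gives examples. Proofs are in the Appendix.

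## II. Feedback Particle Filter on a Network

### A. Model

Fix $M\ge2$ and an integer $q\ge3$. Throughout, $C$ and $c$ are positive constants that depend only on $M$ and $q$. Further dependence is shown by a subscript. We write $\langle y\rangle=1+|y|$.

The coordinates of $x$ are the nodes of a graph. The model is
$$
a_v(x)=\beta_vx_v+\partial_vV(x),\qquad h_v(x)=\gamma_vx_v,\qquad V=\sum_vV_v(x_v)+\sum_{e=\{u,v\}}V_e(x_u,x_v),
$$
where the last sum is over edges and all functions are smooth. Put
$$
\omega_v=(\beta_v^2+\gamma_v^2)^{1/2},\qquad\lambda_v=\omega_v-\beta_v,
$$
$$
\|F\|_*=\max_{|\alpha|\le q+15}\ \sup_x\Big(|\partial^\alpha\nabla F|+\sum_u|\beta_u|\,|\partial^\alpha(x_u\partial_u\nabla F)|\Big).
$$

**Assumption A1.** All degrees are at most $M$. Moreover $|\beta_v|,|\gamma_v|\le M$ and $\lambda_v\ge1/M$.

**Assumption A2.** $\|V_v\|_*\le M$. The prior is proportional to $\prod_v\exp(-\tfrac12\lambda_v(x_v-m_{0,v})^2-U_v(x_v))$, where $U_v'$ and its first $q+15$ derivatives are bounded by $M$.

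**Assumption A3.** $\|V_e\|_*\le\varepsilon$ for every edge.

The bound on $\lambda_v$ is uniform detectability: a node may be unobserved if its linear part is stable, and unstable if it is observed. The node nonlinearities $V_v$ need not be small.

### B. On-line Galerkin algorithm

*Scalar part.* Let $m_t$ be the Kalman filter of the linear part,
$$
dm_v=\beta_vm_v\,dt+(\gamma_v/\lambda_v)(dZ_v-\gamma_vm_v\,dt).
$$
It serves as a moving origin: we write $y=x-m_t$ and $Y^i=X^i-m_t$. Let $p_v^\circ$ be the scalar filter of the isolated node $v$, obtained by deleting all $V_e$ and driven by $Z_v$. Its score and its gain are
$$
s_v^\circ=\partial\log p_v^\circ,\qquad K_v^\circ(x_v)=-\frac1{p_v^\circ(x_v)}\int_{-\infty}^{x_v}\Big(h_v-\int h_vp_v^\circ\Big)p_v^\circ .
$$

*Basis functions.* Fix $\varphi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\varphi(y-l)^2=1$. For $l,k\in\mathbb Z$ let
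$$
\zeta_{lk}(y)=\varphi(y-l)\cos\big(\pi k(y-l)-\pi/4\big).
$$
An index $\iota=(S,u,l,k)$ consists of a connected set $S$ of nodes, a node $u\in S$, and $l,k\in\mathbb Z^S$. For a constant $D\ge6M$, define
$$
\chi_\iota(y)=\mathbf e_u\prod_{v\in S}\frac{\zeta_{l_vk_v}(y_v)}{D^2\langle k_v\rangle^4},\qquad n_\iota=\prod_{v\in S}D\langle l_v\rangle\langle k_v\rangle ,
$$
where $\mathbf e_u$ is a coordinate vector.

Let $\Lambda_0$ be the set of all indices. For a node $j\in\{1,\dots,d\}$, let $\Lambda_j$ consist of those with $j\in S$. At most $M^{2r}$ connected sets of size $r$ contain a given node, so
$$
\sum_{\iota\in\Lambda_j}n_\iota^{-2}\le\sum_{r\ge1}r\,(9M^2/D^2)^r\le1,\qquad j\ge1. \tag{5}
$$
Call $\iota$ *active* if $n_\iota\le n:=N^{1/(2q)}$. By (5), each $\Lambda_j$ with $j\geq 1$ has at most $N^{1/q}$ active indices.

*Gain and test functions.* For active $\iota\in\Lambda_j$, $0\le j\le d$, let $\theta_{j\iota}=\tanh\vartheta_{j\iota}$. For inactive $\iota$ let $\theta_{j\iota}=0$. Set
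$$
K_j=K_j^\circ\mathbf e_j+\sum_{\iota\in\Lambda_j}\theta_{j\iota}\chi_\iota,\qquad s=s^\circ+\sum_{\iota\in\Lambda_0}\theta_{0\iota}\chi_\iota,\qquad\psi_\iota=-(\nabla\cdot\chi_\iota+\chi_\iota\cdot s). \tag{6}
$$
The field $s$ estimates $\nabla\ell$, the drift of the Smoluchowski diffusion.

*Learning rule.* Let $g_{j\iota}=\mathcal E_j(\psi_\iota)$ for $j\ge1$, and $g_{0\iota}=-\mu(\psi_\iota)$. The active parameters follow
$$
d\vartheta_{j\iota}=-\big(\kappa_\iota\,g_{j\iota}+D^3n_\iota\,\vartheta_{j\iota}\big)dt+d\xi_{j\iota},\qquad\kappa_\iota=\sqrt N\,n_\iota^3 . \tag{7}
$$
The $\xi_{j\iota}$ are standard Wiener processes, the $\vartheta_{j\iota}(0)$ are standard normal, and the $X_0^i$ are drawn from the prior. These and the $B^i$ are mutually independent, and independent of $(X,Z)$.

*Remark 1.* The coupling $V_e$ is used only to simulate the drift $a$. Apart from the $d$ scalar filters, one evaluation of all coefficients in (2) and (7) takes $O(dN^{1+3/q})$ operations.

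### C. Consistency with the nonlinear filter

Let $P_t^N$ be the law of $(X_t^1,\dots,X_t^N)$ given $\mathcal Z_t$, and let $\mathrm{Ent}$ denote relative entropy.

**Theorem 1.** *There are $D$ and $\varepsilon_0>0$, depending only on $M$ and $q$, with the following property. Under A1–A3 with $\varepsilon\le\varepsilon_0$, the system (2), (6), (7) has a unique strong solution for all time, and for all $d,N\ge1$,*
$$
\sup_{t\ge0}\ \mathsf E\,\mathrm{Ent}\big(P_t^N\,\big|\,(p_t^*)^{\otimes N}\big)\le C\,d\sqrt N .
$$

**Corollary 1.** *Under the same assumptions, for all $t$ and all 1-Lipschitz functions $f_v:\mathbb R\to\mathbb R$,*
$$
\frac1d\sum_v\mathsf E\Big|\frac1N\sum_if_v(X^i_{t,v})-\mathsf E[f_v(X_{t,v})\mid\mathcal Z_t]\Big|^2\le\frac C{\sqrt N}.
$$
*The conditional law $p_t$ of one particle satisfies $\mathsf E\|p_t-p_t^*\|_{\mathrm{TV}}^2\le Cd/\sqrt N$.*

*Remark 2.* The theorem concerns the continuous-time system with exact scalar filters. The proof uses both the gradient form of the coupling and the linearity of the sensors. The squared-error rate $N^{-1/2}$ is slower than the rate $N^{-1}$ of independent sampling, and we do not claim that it is sharp.

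## III. Entropy, Locality and Admissibility

### A. Entropy interpretation of the weak formulation

Let $P_t$ be the joint density of the particles and the active parameters given $\mathcal Z_t$. Define
$$
\mathcal H(t)=\mathsf E\Big[\log P_t-\sum_i\ell_t(X_t^i)\Big],\qquad\rho^i=\nabla_{x^i}\log P_t-\nabla\ell_t(x^i),\qquad\mathcal J=\mathsf E|\nabla_\vartheta\log P_t|^2 .
$$
Write $\overline{\mathsf E}$ for the expectation of an average over the particles, and put $\|\rho\|^2=\overline{\mathsf E}|\rho|^2$. Let
$$
r_j=\nabla\cdot K_j+K_j\cdot\nabla\ell+h_j-\hat h_j,\qquad\delta_j=\mu(h_j)-\hat h_j .
$$
Thus $r_j=0$ precisely when $K_j$ solves (3).

**Proposition 1.** *In the setting of Theorem 1, let $b^\vartheta$ be the drift in (7). In integrated form on every time interval,*
$$
\frac{d\mathcal H}{dt}\le-\frac N2\|\rho\|^2-\frac12\mathcal J-\mathsf E\,\nabla_\vartheta\cdot b^\vartheta+N\sum_j\mathsf E\Big[-\tfrac12\mathcal E_j(r_j)+\delta_j\mu(r_j)-\tfrac12\delta_j^2\Big]+\frac12\sum_j\overline{\mathsf E}[K_j\cdot\nabla h_j]. \tag{8}
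$$

The algebra behind (8) holds for arbitrary $a$, $h$ and $K$. The assumptions serve only to justify the calculus. The term $\mathcal E_j(r_j)$ is the Galerkin residual tested against the pointwise residual of (3). Although $r_j$ is unknown, it is close to a combination of the test functions (6), and so the rule (7) can cancel this term.

### B. Poisson's equation on the network

**Theorem 2.** *For every sufficiently large $D$ there is $\varepsilon_D>0$ such that the following hold for all $t$ under A1–A3 with $\varepsilon\le\varepsilon_D$.*

*(i) The functions $s_v^\circ+\lambda_vy_v$ and $K_v^\circ$, and their first three derivatives, are bounded by $C$. Moreover*
$$
\gamma_vK_v^\circ\ge0,\qquad|K_v^\circ-\gamma_v/\lambda_v|\le C/\langle y_v\rangle .
$$

*(ii) For every $v$, $\ |\partial_v\ell+\lambda_vy_v|+\sum_u|\partial_u\partial_v\ell|+|\int y_vp^*|\le C$. Every probability density $p$ satisfies*
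$$
\mathrm{Ent}(p\,|\,p^*)\le C\int|\nabla\log(p/p^*)|^2\,p .
$$

*(iii) With convergence in $C^2_{\rm loc}$,*
$$
\nabla\ell=s^\circ+\sum_{\iota\in\Lambda_0}\theta^*_{0\iota}\chi_\iota,\qquad K_j^*=K_j^\circ\mathbf e_j+\sum_{\iota\in\Lambda_j}\theta_{j\iota}^*\chi_\iota,\qquad|\theta^*_{j\iota}|\le\frac14\prod_{v\in S}(D\langle k_v\rangle)^{-q-2}. \tag{9}
$$
*Each $\theta_{j\iota}^*$ is a $\mathcal Z_t$-adapted Itô process driven by $I$, with bounded diffusion coefficient and with drift at most $D^3n_\iota/4$ in absolute value.*

### C. Admissibility

**Proposition 2.** *If $D$ is sufficiently large and $\varepsilon\le\varepsilon_D$, the algorithm has a unique global strong solution. For all $t$, all $i$ and every set $S$ of nodes,*
$$
\mathsf E\exp\Big(\sum_{v\in S}|Y^i_{t,v}|\Big)\le C^{|S|}. \tag{10}
$$

## IV. Examples

### A. Example 1: Bistable nodes

Take $\beta_v=-1$, $V_v=3\log\cosh x_v$, $\gamma_v\in[0,1]$ and $V_e=J_e\tanh x_u\tanh x_v$. Theorem 1 applies when all $|J_e|$ lie below a threshold independent of $d$.

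These posteriors can be far from Gaussian. With $U_v=-2V_v$, $m_0=0$ and $J_e=0$, every unobserved node contributes a bimodal factor at all times.

### B. Example 2: Unstable nodes

The same potentials are allowed with $\beta_v=\gamma_v=1$. The signal then grows exponentially, while the error bound remains uniform in time.

### C. Example 3: Strong coupling and accurate sensors

Suppose that $\beta=0$ and $\|V_v\|_*,\|V_e\|_*\le M$, with no smallness condition. Let $dZ=X\,dt+\sigma\,dW$, with prior $\mathcal N(m_0,\sigma\,\mathrm{Id})$ and $\sigma\le1$. The Kuramoto network, with phases lifted to $\mathbb R$, is of this form.

The substitution $x=\sqrt\sigma\,x'$, $t=\sigma t'$, $Z=\sigma^{3/2}Z'$ gives (1) with $\gamma_v=\lambda_v=1$ and $\varepsilon=M\sqrt\sigma$. Relative entropy is unchanged. Theorem 1 therefore holds for $\sigma\le(\varepsilon_0/M)^2$, a threshold independent of the size of the network.

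## Appendix

The proofs appear in logical order.

### A. Proof of Theorem 2

For a function $F$ of the variables in $S$, an integer $1\le p\le q+10$ and a weight $\varpi\in\{0,1,2\}$, let
$$
|F|_{p,\varpi}=\max_{\alpha:\ \alpha_v\le p}\ \sup_y\ |\partial^\alpha F(y)|\prod_{v\in S}\langle y_v\rangle^{-\varpi}.
$$
Call a family of evolution operators $P_{t,s}$, $t\ge s$, in one variable *regular* if
$$
|P_{t,s}f|_{p,\varpi}\le C|f|_{p,\varpi},\qquad|\partial P_{t,s}f|_{p,\varpi}\le C(t-s)^{-1/2}e^{-c(t-s)}|f|_{p,\varpi}. \tag{11}
$$

**Lemma 1.** *Let $b=\omega x+b_0(t)+b_1(t,x)$, where $c\le\omega\le C$, $b_0$ is continuous, and $b_1$ is bounded by $C$ in $C^{p+1}$. Let $P$ and $\tilde P$ be the evolution operators of*
$$
\partial_tf=\tfrac12f''-bf'\qquad\text{and}\qquad\partial_tf=\tfrac12f''-(bf)' .
$$
*For some $c_0>0$, both $P_{t,s}$ and $e^{c_0(t-s)}\tilde P_{t,s}$ are regular with $\varpi=0$, uniformly in $b_0$. If $b_0=0$ and $b_1$ does not depend on $t$, then $P$ is also regular with $\varpi=1,2$.*

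*Proof.* For $t-s\le1$, the Ornstein–Uhlenbeck kernel is bounded on each space and gains one derivative at cost $C(t-s)^{-1/2}$. Duhamel's formula and the singular Gronwall inequality transfer these bounds to $P$ and $\tilde P$, at every order up to $p$. Smoothing on the last unit time interval reduces the lemma to decay estimates at the lowest order.

We use reflection coupling, as in [19]. Put $b_*=\sup|b_1|$. The distance $r$ between two reflected solutions has drift at most $2b_*-\omega r$ and quadratic variation $4\,dt$. For large $A$, the function $\phi(r)=r+A(1-e^{-(b_*+1)r})$ is comparable to $r$ and satisfies
$$
2\phi''+(2b_*-\omega r)\phi'\le-\omega r/2 .
$$
Hence $P_{t,s}$ multiplies Lipschitz constants by at most $Ce^{-c(t-s)}$. Since $\partial P=\tilde P\partial$, this proves the first assertion.

For the second, $P_{1,0}\langle y\rangle^\varpi\le(1-c)\langle y\rangle^\varpi+C$. By Girsanov's formula the transition density has a uniform positive lower bound on compact sets. Harris' theorem [20] states that these two conditions give geometric convergence to a constant in $|\cdot|_{0,\varpi}$, with constants depending only on them. ∎

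Applying (11) at every node of $S$ would lose a factor $C^{|S|}$ at each iteration. The next lemma removes this loss.

**Lemma 2.** *Suppose a regular family $P^v$ is given at each node, and write $\mathbf P$ for their product. There are norms $\|\cdot\|_s$ on functions of the variables in $S$ with these properties.*

*(a) $|F|_{p,\varpi}\le\|F\|_s\le C^{|S|}|F|_{p,\varpi}$.*

*(b) If $G$ is a function of the variables in $S'$, then $\|FG\|_s\le C^{|S'|}\|F\|_s|G|_{p,0}$. For $\varpi=0$, also $\|FG\|_s\le C^{|S\cap S'|}\|F\|_s\|G\|_s$, even if the three norms use different regular families on $S\cap S'$.*

*(c) For $t\ge s$,*
$$
\|\mathbf P_{t,s}F\|_t+c\int_s^t\sum_{u\in S}\|\partial_u\mathbf P_{r,s}F\|_r\,dr\le\|F\|_s .
$$

*Proof.* Give each node its own time. With $\partial_A=\prod_{v\in A}\partial_v$, define
$$
\|F\|_s=\sum_{A\subset S}\int_{[s,\infty)^A}\ \sup_{t_v\ge s,\ v\in S\setminus A}\Big|\partial_A\prod_{v\in S}P^v_{t_v,s}F\Big|_{p,\varpi}\ \prod_{v\in A}dt_v .
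$$
Let $\|F\|_s^{(B)}$ be the same expression with $A\cap B=\emptyset$ and with no operators at the nodes of $B$. Operators at different nodes commute, so (11) gives
$$
\|F\|^{(B)}_s\le\|F\|_s\le C^{|B|}\|F\|_s^{(B)}. \tag{12}
$$
Taking $B=S$ proves (a). For (b), take $B=S'$ or $B=S\cap S'$. Every remaining operator acts on only one factor, and Leibniz's rule costs $2^{p|S\cap S'|}$.

For (c), split $[s,\infty)^A$ into $[t,\infty)^A$ and the regions in which the smallest coordinate is $t_u=r\in[s,t)$. In the first region, restrict the supremum to times at least $t$. Summing over $A$ gives $\|\mathbf P_{t,s}F\|_t$. In the other regions, restrict it to times at least $r$. Summing over $A\ni u$ gives $\int_s^t\|\partial_u\mathbf P_{r,s}F\|_r^{(\{u\})}dr$. Now apply (12). ∎

A *family rooted at $j$* is a collection $f=(f_S)$ indexed by connected sets $S\ni j$, with $f_S$ depending only on the variables in $S$. It represents the function $\sum_Sf_S$. Put
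$$
[f]_R=\sum_SR^{|S|-1}|f_S|_{p,\varpi},
$$
with $\varpi=0$ unless stated otherwise. For a vector field $k=(k_{u,S})_{u\in S}$ rooted at $j$, sum also over $u$. For a field $G$ whose component $G_u$ is rooted at $u$, put $[G]_R=\max_u[G_u]_R$. Products are defined by
$$
(k\cdot G)_{S''}=\sum_{S\cup S'=S''}\ \sum_{u\in S\cap S'}k_{u,S}\,G_{u,S'} .
$$
For $R\ge2^p$ we have $[k\cdot G]_R\le C[k]_R[G]_R$. This also holds when one factor and the product carry a weight.

**Step 1: The posterior.** We use the gauge transformation familiar from Beneš [21]. By Girsanov's and Itô's formulas, the signal law has density proportional to
$$
\exp\Big(V(X_t)-(V+U)(X_0)-\int_0^tQ(X_s)\,ds\Big),\qquad Q=\sum_v\beta_vx_v\partial_vV+\tfrac12|\nabla V|^2+\tfrac12\Delta V,
$$
relative to the linear model $V=U=0$. Here $U=\sum_vU_v$.

In the linear model the posterior is Gaussian, with mean $m_t$ and variances $1/\lambda_v$. Given $\mathcal Z_t$ and $X_t$, the reversed path is a diffusion with unit noise, whose drift is the filter's score minus the signal drift [22]. This drift is $-b$, where $b_v=\omega_vx_v-\lambda_vm_v$. Bayes' rule and the Feynman–Kac formula give
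$$
\ell_t=-\tfrac12\sum_v\lambda_vy_v^2+V-w_t+\text{const},
$$
$$
\partial_tw=\tfrac12\Delta w-b\cdot\nabla w-\tfrac12|\nabla w|^2+Q,\qquad w_0=V+U. \tag{13}
$$
The reversed path is affine in its starting point. So the spatial derivatives of $w$ of positive order are cumulants of bounded variables. Those used below are therefore bounded on finite time intervals, for fixed $d$.

Let $V^\circ,Q^\circ,w^\circ$ be the corresponding objects without coupling, and put $G^\circ=\nabla(w^\circ-V^\circ)$. Then $s^\circ=-\lambda y-G^\circ$. The function $f=\partial_vw^\circ$ solves
$$
\partial_tf=\tfrac12f''-(b_v+f)f'-\omega_vf+\partial_vQ^\circ .
$$
Since $\omega_v\ge\lambda_v/2$, the maximum principle gives $|f|\le C$. A uniform $C^i$ bound on $f$ yields a uniform $C^{i+1}$ bound, by Duhamel's formula on unit intervals as in Lemma 1. Thus $\partial_vw^\circ$ and $G^\circ_v$ are bounded by $C$ in $C^{q+11}$, for every $t$ and every observation path.

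**Step 2: Expansion of the score.** Expanding a viscous Hamilton–Jacobi equation in clusters goes back to Brydges and Kennedy [23]. Put $b^\circ=b+\nabla w^\circ$. The field $f=\nabla(w-w^\circ)$ solves
$$
\partial_tf_v=\tfrac12\Delta f_v-b^\circ\cdot\nabla f_v-(\partial_vb_v^\circ)f_v-\nabla f_v\cdot f+\partial_v(Q-Q^\circ),\qquad f(0)=\nabla(V-V^\circ). \tag{14}
$$
We solve (14) for families, with $f_v$ rooted at $v$ and $p=q+10$. The source and the initial value consist of boundedly many terms of size $C\varepsilon$, each on a connected set of at most three nodes.

The linear part of (14) evolves by $\tilde P$ at node $v$ and by $P$ at the other nodes. Apply Lemma 2 with $e^{c_0(t-s)}\tilde P_{t,s}$ at the root, and define
$$
\mathcal N(f)=\max_v\sup_t\sum_SR^{|S|-1}\Big(\|f_{v,S}(t)\|_t+c\int_0^te^{-c_0(t-r)}\sum_u\|\partial_uf_{v,S}(r)\|_r\,dr\Big).
$$
Consider the linear equation with initial value $F_0$ and source $F$. By Lemma 2(c), the bracket for its solution is at most
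$$
\|F_0\|_0+\int_0^te^{-c_0(t-s)}\|F(s)\|_s\,ds .
$$
Take $R$ larger than the constant in Lemma 2(b). Then the source $\nabla f_v\cdot f'$ produces a solution with $\mathcal N\le C\,\mathcal N(f)\,\mathcal N(f')$. Indeed, the factor $R^{1-|S\cap S'|}$ gained from the overlap absorbs $C^{|S\cap S'|-1}$.

Picard iteration therefore converges for small $\varepsilon$, with $\mathcal N(f)\le C_R\varepsilon$. The iterates are adapted, since future times enter only through the pathwise norms. The sum of the limiting family solves (14), and by the maximum principle it equals $\nabla(w-w^\circ)$.

Put $G=f-\nabla(V-V^\circ)$. For every prescribed $R$ and all sufficiently small $\varepsilon$,
$$
\nabla\ell=s^\circ-G,\qquad\sup_t\,[G]_R\le C_R\,\varepsilon . \tag{15}
$$
This gives the pointwise bounds in (ii). The bound on the mean follows from $\int\partial_v\ell\,p^*=0$.

Each single-node conditional law of $p^*$ has potential $\lambda_vy_v^2/2$ plus a $C$-Lipschitz function. By mollification, that function is the sum of a bounded function and one whose second derivative is at most $\lambda_v/2$ in absolute value. The Bakry–Émery and Holley–Stroock criteria give these conditional laws a uniform logarithmic Sobolev constant $c_1$.

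The Otto–Reznikoff theorem [24] states that the joint law then has constant $c_2>0$ whenever the matrix with diagonal $c_1$ and off-diagonal entries $-\sup|\partial_u\partial_v\ell|$ is at least $c_2\,\mathrm{Id}$. By (15) this holds with $c_2=c_1/2$ for small $\varepsilon$. This proves (ii).

**Step 3: Expansion of the gain.** Fix $t$, use the variable $y$, and take $p=q+6$. Let $\mathbf P_\tau$ be the product of the scalar Smoluchowski semigroups with generators $\partial^2+s_v^\circ\partial$. They are regular for all three weights, by Lemma 1. Define
$$
(Tf)_S=\int_0^\infty\nabla\mathbf P_\tau f_S\,d\tau .
$$
This is the unique gradient field $k$ of polynomial growth on $\mathbb R^S$ such that
$$
-(\nabla\cdot k+k\cdot s^\circ)=f_S+\text{const}. \tag{16}
$$
Uniqueness follows by integrating against the potential of a difference of two solutions.

In particular,
$$
K_j^\circ=T(\gamma_jy_j)=(\gamma_j/\lambda_j)(1-TG_j^\circ),
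$$
which is bounded in $C^p$ by (11). The integral formula for $K_j^\circ$ gives $\gamma_jK_j^\circ\ge0$. For $y\ge0$,
$$
|TG_j^\circ(y)|\le\frac C{p^\circ_j(y)}\int_y^\infty p^\circ_j\le C\int_0^\infty e^{-\lambda_jyr-\lambda_jr^2/2+Cr}dr\le\frac C{\langle y\rangle}.
$$
The case $y\le0$ is symmetric. This proves (i).

Now form the family norm from the norms of Lemma 2. By (c), $T$ has norm at most $C$. By (b), the map $k\mapsto k\cdot G$ has norm at most $C[G]_{CR}$. For small $\varepsilon$, the equation $k=T(f-k\cdot G)$ thus has a unique solution $k=\mathcal Rf$. By (a),
$$
[\mathcal Rf]_R\le C[f]_{CR},\qquad\varpi=0,1,2. \tag{17}
$$
Summing (16) over $S$ shows that the gradient field $\mathcal R(\gamma_jy_j)$ solves (3). The constant is identified by integrating against $p^*$. Hence
$$
K_j^*=\mathcal R(\gamma_jy_j)=K_j^\circ\mathbf e_j-\mathcal R(K_j^\circ G_j),\qquad[K_j^*-K^\circ_j\mathbf e_j]_R\le C_R\,\varepsilon . \tag{18}
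$$

**Step 4: Dependence on time.** Regard $m$ as a free parameter in $\mathbf G=(G^\circ+G)(t,y+m)$. Step 3 then defines $\mathcal R$ and $K=\mathcal R(\gamma_jy_j)$ for every $(t,m)$. For two parameter values, uniqueness in (16) gives
$$
\mathcal R'f-\mathcal Rf=-\mathcal R\big(\mathcal R'f\cdot(\mathbf G'-\mathbf G)\big). \tag{19}
$$
A sequence that is bounded with weight $\varpi\le1$, and converges locally uniformly with its derivatives, converges with weight $\varpi+1$. So (17) and (19) show that $K$ is $C^1$ in $t$ and $C^2$ in $m$.

Let $\mathcal D=\partial_t+\sum_v\beta_vm_v\partial_{m_v}$. Let $\partial_\varsigma$ be the derivative in $m$ along a direction with $\max_v|\varsigma_v|\le C$. Then
$$
\mathcal DK=-\mathcal R(K\cdot\mathcal D\mathbf G),\qquad\partial_\varsigma K=-\mathcal R(K\cdot\partial_\varsigma\mathbf G),\qquad\partial_\varsigma^2K=-\mathcal R\big(K\cdot\partial^2_\varsigma\mathbf G+2\,\partial_\varsigma K\cdot\partial_\varsigma\mathbf G\big). \tag{20}
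$$

Fix any $R'$ and take $\varepsilon$ small. By (15), $[\partial_\varsigma\mathbf G]_{R'}+[\partial_\varsigma^2\mathbf G]_{R'}\le C$. The constant does not depend on $R'$, because the terms that are not small live on single nodes.

At $m=m_t$ we also have $[\mathcal D\mathbf G]_{R'}\le C$ with weight $\varpi=1$. To see this, use (14) and the equation for $\partial_vw^\circ$, noting that $b_v-\beta_vm_v=\omega_vy_v$. For the terms coming from $\nabla V$, write $\beta_um_u=\beta_ux_u-\beta_uy_u$ and use the definition of $\|\cdot\|_*$.

By (17), the three families in (20) have $[\,\cdot\,]_R\le C$, the first with weight one. Taking $G=0$ gives the same bounds for $K_j^\circ$.

Finally,
$$
dm_v=\Big(\beta_vm_v+\frac{\gamma_v^2}{\lambda_v}\int y_vp^*\Big)dt+\frac{\gamma_v}{\lambda_v}\,dI_v .
$$
The Itô drift of a function of $(t,m_t)$ is therefore the sum of $\mathcal D$, one derivative $\partial_\varsigma$, and the average of $\frac12\partial_\varsigma^2$ over independent signs $\varsigma_v=\pm\gamma_v/\lambda_v$. Thus the drifts of the families $G$ and $K_j^*-K_j^\circ\mathbf e_j$ have weight-one norm at most $C$. Their diffusion coefficients are bounded.

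**Step 5: Coefficients.** The functions $\cos(\pi ky-\pi/4)$, $k\in\mathbb Z$, form an orthonormal basis of $L^2[-1,1]$. With $\zeta_{lk}=\prod_{v\in S}\zeta_{l_vk_v}$, it follows that $F=\sum_{l,k}(\int F\zeta_{lk})\zeta_{lk}$. Integration by parts gives
$$
\Big|\int F\zeta_{lk}\Big|\le C^{|S|}\,|F|_{q+6,\varpi}\prod_{v\in S}\langle l_v\rangle^\varpi\langle k_v\rangle^{-q-6}.
$$
Apply this to the members of the families $-G$ and $K_j^*-K_j^\circ\mathbf e_j$, and to their drifts:
$$
|\theta_{j\iota}^*|\le C_R\,\varepsilon\,R^{1-|S|}(CD^2)^{|S|}\prod_{v\in S}\langle k_v\rangle^{-q-2},\qquad|\text{drift of }\theta^*_{j\iota}|\le CR^{1-|S|}(CD^2)^{|S|}\prod_{v\in S}\langle l_v\rangle .
$$
Given a large $D$, take $R=CD^{q+4}$, and then take $\varepsilon$ small. This proves (iii). ∎

### B. Proof of Proposition 2

Put $\eta_{jv}=C\sum_{S\ni j,v}|S|^2(3/D^2)^{|S|}$, summed over connected sets. This matrix is symmetric, with row sums at most $\eta:=C/D^2$. If $F=\sum_{\iota\in\Lambda_j}\theta_\iota\chi_\iota$ with $|\theta_\iota|\le2$, the definition of $\chi_\iota$ gives
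$$
\sum_{|\alpha|\le2}|\partial^\alpha F_v|\le\eta_{jv}\quad(j\ge1),\qquad\sum_{|\alpha|\le2}|\partial^\alpha F_v|\le\eta_{vv}\quad(j=0). \tag{21}
$$
In particular, the gain matrix has operator norm at most $C$, by Schur's test. In the variables $(Y,\vartheta)$ the coefficients are locally Lipschitz, the drift grows at most linearly, and the diffusion coefficients are bounded. This gives a unique global strong solution.

Use Theorem 2(i)–(ii) and the identity $\gamma_v^2/\lambda_v=\lambda_v+2\beta_v$. With bars denoting particle averages,
$$
dY_v^i=\big(-\tfrac12\lambda_vY_v^i-\tfrac12\gamma_vK_v^\circ(Y_v^i)\,\bar Y_v+F_v^i\big)dt+d\mathcal M_v^i,\qquad|F_v^i|\le C+C\sum_j\eta_{jv}\big(|Y_j^i|+|\bar Y_j|\big).
$$
The martingale $\mathcal M^i$ has covariation matrix at most $C\,\mathrm{Id}\,dt$. Let
$$
\Gamma^i_v(t)=e^{-\lambda_vt/2}Y_v^i(0)+\int_0^te^{-\lambda_v(t-s)/2}\,d\mathcal M_v^i .
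$$
Summing the exponential martingale bound over sign patterns gives $\mathsf E\exp(A\sum_{v\in S}|\Gamma_v^i(t)|)\le C_A^{|S|}$ for every $A$.

Since $\gamma_vK_v^\circ\ge0$, the equation for $\bar Y_v-\bar\Gamma_v$ is damped at rate at least $\lambda_v/2$. Solve it, and substitute the result in the equation for $Y^i_v-\Gamma_v^i$:
$$
|Y_v^i(t)|\le|\Gamma_v^i(t)|+C\int_0^te^{-c(t-s)}\big(|\bar\Gamma_v|+|\bar F_v|+|F_v^i|\big)\,ds. \tag{22}
$$

Fix an integer $r$ and a horizon. Let $\Phi\ge1$ be the supremum of the left side of (10) over $i$, over $|S|\le r$ and over times up to the horizon. It is finite by Gronwall's inequality.

The vector $(\eta^{-1}\sum_{v\in S}\eta_{jv})_j$ has entries in $[0,1]$ and sum at most $r$. It is therefore a convex combination of indicators of sets of size at most $r$. Sum (22) over $v\in S$, and take $D$ so large that $C\eta\le1/2$. The Cauchy–Schwarz and Jensen inequalities give $\Phi\le C^r\Phi^{1/2}$, which proves (10). ∎

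### C. Proof of Proposition 1

Write the system for $\Xi=(Y^1,\dots,Y^N,\vartheta)$ as
$$
d\Xi=b\,dt+d\mathbf B+\sum_j\sigma_j\,dI_j .
$$
The Wiener process $\mathbf B$ is independent of $Z$, and $b,\sigma_j$ are $\mathcal Z_t$-adapted fields. Translation by $m_t$ changes neither the entropy nor the derivatives of the coefficients.

**Lemma 3.** *The conditional density $P_t$ exists, and $\Sigma(t)=\mathsf E\log P_t(\Xi_t)$ is finite. For $s<t$,*
$$
\Sigma(t)-\Sigma(s)\le\int_s^t\mathsf E\Big[-\tfrac12|\nabla\log P|^2-\nabla\cdot b+\tfrac12\sum_j\operatorname{tr}\big((\nabla\sigma_j)^2\big)\Big]dr .
$$

*Proof.* Suppose that $P_s$ exists and $\Sigma(s)$ is finite, as is true for $s=0$. Let $F_r$ be a $\mathcal Z_r$-progressive field taking finitely many values in $C_c^\infty$. On $[s,t]$ put $d\mathbf B'=d\mathbf B+F(\Xi)\,dr$, with $\mathbf B'_s=0$.

Girsanov's theorem gives an equivalent measure $\mathsf Q$ under which $\mathbf B'$ is a Wiener process independent of $(\Xi_s,\mathcal Z_t)$. The law of that pair is unchanged, and $\mathrm{Ent}(\mathsf P|\mathsf Q)=\frac12\mathsf E\int_s^t|F|^2$.

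The equation with drift $b-F$ and noises $(\mathbf B',I)$ has $C^2$ coefficients. It therefore generates a flow that is a $C^1$ diffeomorphism on its open set of non-explosion [25, Sec. 4.7]. Along $\Xi$, the Jacobian $J$ of this flow satisfies
$$
\log J=\int_s^t\Big(\nabla\cdot(b-F)-\tfrac12\sum_j\operatorname{tr}((\nabla\sigma_j)^2)\Big)dr+\sum_j\int_s^t\nabla\cdot\sigma_j\,dI_j .
$$
Under $\mathsf Q$, given $\mathcal Z_t$ and $\mathbf B'$, the variable $\Xi_t$ has a density $P'$ with $P'(\Xi_t)=P_s(\Xi_s)/J$. Hence $P_t$ exists, and $\mathsf E_{\mathsf Q}[P_t(\Xi_t)/P'(\Xi_t)]\le1$. The variational formula for entropy gives
$$
\Sigma(t)\le\Sigma(s)-\mathsf E\log J+\tfrac12\mathsf E\int_s^t|F|^2 .
$$
Finite second moments give $\Sigma(t)>-\infty$.

The terms containing $F$ are $\mathsf E\int_s^t\!\int(\nabla\cdot F+\frac12|F|^2)P_r$. The infimum of the inner integral over $F\in C_c^\infty$ is minus half the Fisher information of $P_r$. For each time and observation path, choose the best of the first $k$ fields of a countable dense family that starts with zero. Monotone convergence as $k\to\infty$ finishes the proof. ∎

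Put $\tilde h=h-\hat h$. The error multiplying $K_j$ in (2) is $dI_j-\frac12(\tilde h_j+\delta_j)\,dt$. The matrix $\nabla\sigma_j$ is block triangular, with diagonal blocks $\nabla K_j(X^i)$ and zero. Also,
$$
\nabla\cdot((K\cdot\nabla)K)=\operatorname{tr}((\nabla K)^2)+K\cdot\nabla(\nabla\cdot K).
$$
Thus each particle contributes the following to the last two terms of Lemma 3:
$$
-\nabla\cdot a+\frac12\sum_j\Big[\nabla\cdot(\tilde h_jK_j)+\delta_j\nabla\cdot K_j-K_j\cdot\nabla(\nabla\cdot K_j)+\frac1NK_j\cdot\nabla h_j\Big]. \tag{23}
$$
The parameters contribute $-\nabla_\vartheta\cdot b^\vartheta$.

The Kushner–Stratonovich equation reads
$$
d\ell=\big(\tfrac12\Delta\ell+\tfrac12|\nabla\ell|^2-a\cdot\nabla\ell-\nabla\cdot a-\tfrac12|\tilde h|^2\big)dt+\tilde h\cdot dI .
$$
By (13), the Itô–Wentzell formula applies. It gives $\ell_t(X_t^i)$ the drift
$$
\Delta\ell+\tfrac12|\nabla\ell|^2-\nabla\cdot a+\sum_j\Big[-\tfrac12\tilde h_j^2+K_j\cdot\nabla h_j-\tfrac12(\tilde h_j+\delta_j)K_j\cdot\nabla\ell+\tfrac12K_j\cdot\nabla(K_j\cdot\nabla\ell)\Big]. \tag{24}
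$$
The stochastic integrals have mean zero by (10).

Subtract (24) from (23). After an integration by parts, the term $-\Delta\ell-\frac12|\nabla\ell|^2$ and the Fisher information in $x^i$ combine to $-\frac12\mathsf E|\rho^i|^2$. The terms with index $j$ combine to
$$
\tfrac12\tilde h_jr_j-\tfrac12K_j\cdot\nabla r_j+\tfrac12\delta_j(r_j-\tilde h_j)+\frac1{2N}K_j\cdot\nabla h_j .
$$
Write $\tilde h_j=h_j-\mu(h_j)+\delta_j$ and sum over the particles. This gives (8). ∎

### D. Proof of Theorem 1

The argument adds to $\mathcal H$ a potential for the parameters, whose drift cancels the main part of $\mathcal E_j(r_j)$.

**Step 1: Integration by parts.** Fix a time at which the Fisher information is finite, as it is almost everywhere. Let $F$ be a $C^1$ field of polynomial growth, which may depend on $\vartheta$ and $\mathcal Z_t$. With $f=\nabla\cdot F+F\cdot\nabla\ell$,
$$
\overline{\mathsf E}f=-\overline{\mathsf E}[F\cdot\rho]. \tag{25}
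$$
If $F$ is $C^2$, the same integration by parts in $x^i$ applies to the field $\mu(f)F(x^i)$. Young's inequality then gives
$$
\mathsf E\,\mu(f)^2\le\overline{\mathsf E}(F\cdot\rho)^2+\frac2N\,\overline{\mathsf E}|F\cdot\nabla f|. \tag{26}
$$

For a collection indexed by the nodes, let $\|z\|^2=\sum_j\overline{\mathsf E}z_j^2$. Put $\tilde K_j=K_j-K^*_j$ and $\tilde s=s-\nabla\ell$. By (9) and (21), the matrix $\tilde K$ has operator norm at most $\eta$.

The choice $F=K_j^*$ gives $f=-\tilde h_j$, and the choice $F=\tilde K_j$ gives $f=r_j$. In both cases $\overline{\mathsf E}|F\cdot\nabla f|\le C$, by Theorem 2, (10) and (21). Define $e_j=\delta_j-K_j\cdot\rho$. Then (26) yields
$$
\|e\|^2\le C\big(\|\rho\|^2+d/N\big),\qquad\sum_j\mathsf E\,\mu(r_j)^2\le\eta^2\|\rho\|^2+Cd/N. \tag{27}
$$

Split the residual as
$$
-r_j=z_j+\nu_j,\qquad z_j=-(\nabla\cdot\tilde K_j+\tilde K_j\cdot s),\qquad\nu_j=\tilde K_j\cdot\tilde s .
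$$
Here $\|\nu\|\le\eta\|\tilde s\|$. Applying (25) to $F=\psi K_j$ gives
$$
\mathsf E\,\mathcal E_j(\psi)=\overline{\mathsf E}\big[\psi\,(z_j+\nu_j+e_j)\big].
$$
Take $\psi=z_j$ and $\psi=\nu_j$, and apply (25) also to $F=\tilde s$. For $\eta\le1$ we obtain
$$
\begin{aligned}
A_1&:=\sum_j\mathsf E\,\mathcal E_j(z_j)\ \ge\ \tfrac12\|z\|^2-\eta^2\|\tilde s\|^2-\|e\|^2,\\
A_2&:=\sum_j\mathsf E\,\mathcal E_j(\nu_j)\ \le\ 2\eta\big(\|z\|^2+\|\tilde s\|^2+\|e\|^2\big),\\
A_0&:=\overline{\mathsf E}[\nabla\cdot\tilde s+\tilde s\cdot s]=\|\tilde s\|^2-\overline{\mathsf E}[\tilde s\cdot\rho]\ \ge\ \tfrac12\|\tilde s\|^2-\tfrac12\|\rho\|^2 .
\end{aligned} \tag{28}
$$
Fix a small $\alpha>0$ depending only on $M$ and $q$, and take $D$ so large that $\eta\le\alpha/4$. Then (27) and (28) give
$$
-\tfrac12\|\rho\|^2+\tfrac12\sum_j\mathsf E\,\mu(r_j)^2+\tfrac12A_2-\alpha(A_1+A_0)\le-\tfrac14\|\rho\|^2+Cd/N. \tag{29}
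$$

The quantities $A_0$ and $A_1$ are the ones that the learning rule controls. Indeed, by (6) and (9),
$$
A_1=\sum_{j\ge1}\sum_{\iota\in\Lambda_j}\mathsf E\big[(\theta_{j\iota}-\theta^*_{j\iota})g_{j\iota}\big],\qquad A_0=\sum_{\iota\in\Lambda_0}\mathsf E\big[(\theta_{0\iota}-\theta_{0\iota}^*)g_{0\iota}\big], \tag{30}
$$
where inactive indices are included.

**Step 2: Truncation and divergence.** Let $1_\iota$ be the indicator of $\{|y_v-l_v|<1\text{ for all }v\in S\}$. Sum first over $l$ and $k$, and use (10) with the Cauchy–Schwarz inequality. For each node $j$ and large $D$,
$$
\sum_{\iota\in\Lambda_j}\ \prod_{v\in S}\frac{\langle l_v\rangle^q}{D\langle k_v\rangle^2}\ \overline{\mathsf E}\big[(1+|Y_j|+|\bar Y_j|)\langle Y_u\rangle1_\iota\big]\le\sum_{r\ge1}rM^{2r}(C/D)^r\le1. \tag{31}
$$
Now fix $D$, and put $\varepsilon_0=\varepsilon_D$. From here on, constants may depend on this $D$.

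By (21), $\psi_\iota$ and each of its first partial derivatives are bounded by $C\langle y_u\rangle1_\iota$. Also $\sum_v|(K_j)_v|\le C$. Together with (9) and (31), this gives
$$
\sum_{j\ge0}\ \sum_{\text{inactive }\iota\in\Lambda_j}\mathsf E|\theta_{j\iota}^*g_{j\iota}|\le n^{-q}\sum_{j,\iota}n_\iota^q\,\mathsf E|\theta^*_{j\iota}g_{j\iota}|\le\frac{Cd}{\sqrt N}. \tag{32}
$$
The case $j=0$ is covered because $\Lambda_0$ is the union of the other $\Lambda_j$.

Up to a factor in $[0,1]$, the derivative $\partial g_{j\iota}/\partial\vartheta_{j\iota}$ equals $\mu(\chi_\iota\cdot\nabla\psi_\iota)$ for $j\ge1$, and $\mu(|\chi_\iota|^2)$ for $j=0$. Both integrands are bounded by
$$
C\langle y_u\rangle\,1_\iota\prod_{v\in S}D^{-4}\langle k_v\rangle^{-6}.
$$
There are at most $2dn^2$ active parameters, and $n^3\le\sqrt N$. Using (31) again, with $q\ge3$,
$$
-\mathsf E\,\nabla_\vartheta\cdot b^\vartheta=\sum_{\text{active}}\Big(D^3n_\iota+\kappa_\iota\,\mathsf E\frac{\partial g_{j\iota}}{\partial\vartheta_{j\iota}}\Big)\le Cd\sqrt N. \tag{33}
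$$

**Step 3: The Lyapunov function.** For each active parameter define
$$
L_{j\iota}=\log(2\cosh\vartheta_{j\iota})-\theta^*_{j\iota}\vartheta_{j\iota},\qquad\text{so that}\qquad\tfrac34|\vartheta_{j\iota}|\le L_{j\iota}\le\tfrac54|\vartheta_{j\iota}|+1 .
$$
The processes $\vartheta$ and $\theta^*$ have zero covariation. Use Theorem 2(iii) and the inequality $\vartheta\tanh\vartheta\ge|\vartheta|-1$. With indices omitted, the drift of $L$ is at most
$$
-\kappa(\theta-\theta^*)g-\tfrac12D^3n_\iota|\vartheta|+\tfrac32D^3n_\iota\ \le\ -\kappa(\theta-\theta^*)g-\tfrac25L+2D^3n_\iota. \tag{34}
$$

Let $\alpha_0=\alpha$, and let $\alpha_j=\frac12+\alpha$ for $j\ge1$. Put
$$
\mathcal L=N\sum_{\text{active}}\frac{\alpha_j}{\kappa_\iota}\,\mathsf EL_{j\iota},\qquad\mathcal F=\mathcal H+\mathcal L .
$$
By (5), $N\sum n_\iota/\kappa_\iota\le2d\sqrt N$. So (30), (32) and (34) give
$$
\frac{d\mathcal L}{dt}\le-N\big(\tfrac12+\alpha\big)A_1-N\alpha A_0-\tfrac25\mathcal L+Cd\sqrt N .
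$$
In (8) we have $-\sum_j\mathsf E\,\mathcal E_j(r_j)=A_1+A_2$ and $\delta_j\mu(r_j)-\frac12\delta_j^2\le\frac12\mu(r_j)^2$. When the two inequalities are added, the terms $\frac N2A_1$ cancel. By (29) and (33),
$$
\frac{d\mathcal F}{dt}\le-\frac N4\|\rho\|^2-\frac12\mathcal J-\frac25\mathcal L+Cd\sqrt N. \tag{35}
$$

Tensorize the inequality of Theorem 2(ii) with the Gaussian logarithmic Sobolev inequality in $\vartheta$. The terms $\frac12\mathsf E|\vartheta|^2$ on the two sides cancel, leaving
$$
\mathcal H\le CN\|\rho\|^2+\tfrac12\mathcal J .
$$
Hence $d\mathcal F/dt\le-c\mathcal F+Cd\sqrt N$ in integrated form on every interval. The function $\mathcal F$ is locally bounded, $\mathcal H(0)\le0$ and $\mathcal L(0)\le Cd\sqrt N$. Therefore
$$
\sup_t\mathcal F(t)\le Cd\sqrt N .
$$

**Step 4: Removing the parameters.** By the chain rule,
$$
\mathcal H=\mathsf E\,\mathrm{Ent}\big(P^N\,\big|\,(p^*)^{\otimes N}\big)+\mathsf E\log P(\vartheta\mid X^1,\dots,X^N,\mathcal Z_t).
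$$
Active indices have $N/\kappa_\iota\ge1$, so $\mathcal L\ge\frac34\alpha\sum\mathsf E|\vartheta_{j\iota}|$. Compare the conditional density of $\vartheta$ with a product of Laplace densities of rate $3\alpha/4$. Nonnegativity of relative entropy gives
$$
\mathsf E\log P(\vartheta\mid X^1,\dots,X^N,\mathcal Z_t)+\mathcal L\ge-Cdn^2\ge-Cd\sqrt N .
$$
The theorem follows. ∎

### E. Proof of Corollary 1

The particles are conditionally exchangeable. Superadditivity of entropy gives $\mathsf E\,\mathrm{Ent}(p_t|p_t^*)\le Cd/\sqrt N$, and Pinsker's inequality gives the total variation bound.

The logarithmic Sobolev inequality for $(p_t^*)^{\otimes N}$ implies $W_2^2\le C\,\mathrm{Ent}$ relative to this measure [26]. Given $\mathcal Z_t$, we may therefore couple the particles with independent posterior samples $\tilde X^i$ so that
$$
N^{-1}\sum_i\mathsf E|X^i-\tilde X^i|^2\le Cd/\sqrt N .
$$
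This bounds the sum over $v$ of the mean squared differences between the two empirical averages of $f_v$. By the Poincaré inequality for $p_t^*$, the average of $f_v$ over the $\tilde X^i$ has conditional variance at most $C/N$. ∎
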